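# A ONE-SIDED CHAINING PROOF OF THE BRACKETING CENTRAL LIMIT THEOREM WITH RADON INFINITELY DIVISIBLE LIMITS WITHOUT GAUSSIAN COMPONENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of the central limit theorem of Andersen, Giné and Zinn (1988) for randomized empirical processes of row-wise independent triangular arrays. The hypotheses are theirs: tightness of the large summands, a majorizing measure with a matching tail bound for the local modulus, and finite dimensional convergence of an infinitesimal array to laws without Gaussian component. The chain runs through decreasing upper brackets, so its links are nonnegative and only their lower tails matter. This removes both the adaptive truncation and the inequality for order statistics on which the original proof rests.

*Key words and phrases.* Empirical processes, bracketing, chaining, majorizing measures, infinitely divisible laws.

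## 1. Introduction

Andersen, Giné and Zinn (1988, Theorem 4.2), hereafter AGZ, proved a CLT under bracketing for triangular arrays with purely Poisson limits. It contains the stable CLT of Marcus and Pisier (1984) for Lipschitz processes. The purpose of this note is to prove the AGZ theorem, in its full generality, by a simpler method.

The usual obstacle in a bracketing argument is that the links of the chain are too large for Bernstein's inequality. The standard remedy is the adaptive truncation of Bass (1985) and Ossiander (1987): at each sample point, the chain is stopped when the bracket first becomes too wide. Andersen, Giné, Ossiander and Zinn (1988) combined this device with majorizing measures, and AGZ follow that route. Their truncation levels depend on the function being approximated, and the process splits into five terms. One of these requires a separate exponential inequality, uniform in the truncation level and proved by order statistics. Later accounts of bracketing, such as Pollard (2002) and van de Geer and Lederer (2013), reorganize the adaptive truncation but retain it. For further limit theorems for triangular arrays see Arcones (1998, 1999).

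Our starting point is the following observation. If $u_0\ge u_1\ge\cdots$ are upper brackets decreasing to $f$, then
$$f=u_0-\sum_k (u_k-u_{k+1}).$$
An *upper* bound for the centered empirical sum of $f-u_0$ therefore needs only *lower* bounds for the sums of the nonnegative functions $u_k-u_{k+1}$. Large values of a nonnegative variable do no harm to a lower tail, so the chain need not be stopped. The opposite bound follows by a change of sign. Nested brackets are standard (see, e.g., van de Geer and Lederer (2013)), and so is the good behavior of lower tails of nonnegative sums (see, e.g., Maurer (2003)). We do not know of an earlier proof that combines them to dispense with adaptive truncation.

In §2 we reduce the CLT to an estimate for the small summands. This step follows AGZ, who build on Mandrekar and Zinn (1980) and de Acosta, Araujo and Giné (1978). §3 contains the lower tail bound, which is the only exponential inequality needed. In §4 we state the theorem and prove it by one union bound over the links and Chebyshev's inequality at the first level. No result of AGZ is used.

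Throughout, $\mathcal F$ is a class of measurable real functions on $(S,\mathcal S)$ whose envelope $F=\sup_{f\in\mathcal F}|f|$ is everywhere finite, and $\|\cdot\|$ is the norm of $l^\infty(\mathcal F)$. As in AGZ, the variables $X_{nj}$, $j\le n$, are coordinates of a product probability space, with laws $P_{nj}$, and the independent Rademacher variables $\varepsilon_{nj}$ live on a further factor. Given constants $b_n>0$, put
$$Z_{nj}(f)=\varepsilon_{nj}f(X_{nj})/b_n,\qquad Z_n=\sum_{j=1}^n Z_{nj}.$$
Convergence in law of $Z_n$ to $\gamma$ means that $E^*H(Z_n)\to\int H\,d\gamma$ for all bounded continuous $H:l^\infty(\mathcal F)\to\mathbf R$.

Besides the Lévy–Khinchin formula in finite dimensions, we use two general facts from van der Vaart and Wellner (1996).

(a) (§1.2.) Every real function $V$ on a probability space has a measurable cover $V^*\ge V$, its a.s. least measurable majorant. One has $P\{V^*>u\}=P^*\{V>u\}$, and $(V-Y)^*=V^*-Y$ a.s. for measurable real $Y$. In a product space, a set depending on one coordinate has the same outer probability as its base.

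(b) (Lemma 1.5.3, Theorems 1.5.4 and 1.5.6.) A Radon probability measure on $l^\infty(\mathcal F)$ is determined by its finite dimensional distributions (f.d.d.). For a finite partition $\Pi$ of $\mathcal F$, let
$$\operatorname{osc}_\Pi z=\max_{A\in\Pi}\ \sup_{f,g\in A}|z(f)-z(g)|.$$
If the f.d.d. of $Z_n$ converge, and for every $\eta>0$ there is a $\Pi$ with $\limsup_n\Pr^*\{\operatorname{osc}_\Pi Z_n>\eta\}\le\eta$, then $Z_n$ converges in law to a Radon measure.

## 2. Reduction to the small summands

Two of the three hypotheses of the theorem do not involve bracketing.

**2.1. DEFINITION.** (1) The array satisfies *condition* (T) if, for all $\delta,\eta>0$,
$$\sup_n\sum_j{\Pr}^*\{\|Z_{nj}\|>\delta\}<\infty,\tag{2.1}$$
and there is a compact set $\mathcal K\subset l^\infty(\mathcal F)$ such that, for every open convex symmetric $G\supset\mathcal K$,
$$\limsup_n\sum_j{\Pr}^*\{Z_{nj}\notin G,\ \|Z_{nj}\|>\delta\}<\eta.\tag{2.2}$$

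(2) The array satisfies *condition* (P) if, for all $f_1,\dots,f_d\in\mathcal F$, the vectors $(Z_{nj}(f_i))_{i\le d}$ form an infinitesimal array whose row sums converge in law to an infinitely divisible law with degenerate Gaussian component.

The events in (2.1) and (2.2) do not depend on the signs $\varepsilon_{nj}$. Thus (T) is the eventual tightness assumed in hypothesis (i) of AGZ, and (P) is their hypothesis (iii).

Let $F_{nj}$ be the measurable cover of $F$ for $P_{nj}$, and define
$$Z_n^\delta=\sum_j Z_{nj}I_{[F_{nj}(X_{nj})\le\delta b_n]}.$$

**2.2. PROPOSITION.** *Assume* (T), *convergence of the f.d.d. of $Z_n$, and*
$$\lim_{\delta\to0}\limsup_n{\Pr}^*\{\|Z_n^\delta\|>\eta\}=0\quad\text{for all }\eta>0.\tag{2.3}$$
*Then $Z_n$ converges in law to a Radon measure.*

PROOF. Given $\eta$, fix $\delta$ for which the upper limit in (2.3) is at most $\eta$. Let $N_n$ be the number of $j$ with $F_{nj}(X_{nj})>\delta b_n$. By (2.1) and (a), $\sup_nEN_n<\infty$. Hence there is $p\ge1$ with $\Pr\{N_n>p\}\le\eta$ for all $n$.

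Put $\theta=\eta/p$, and take $\mathcal K$ from (2.2) for the pair $(\theta/3,\eta)$. Cover $\mathcal K$ by finitely many balls of radius $\theta/3$, and choose $\Pi$ so that $\operatorname{osc}_\Pi z<\theta/3$ for each center $z$. The open convex symmetric set $G=\{z:\operatorname{osc}_\Pi z<\theta\}$ contains both $\mathcal K$ and $\{\|z\|\le\theta/3\}$. So $\limsup_n\sum_j\Pr^*\{Z_{nj}\notin G\}\le\eta$.

If $\|Z_n^\delta\|\le\eta$, $N_n\le p$ and all the $Z_{nj}$ lie in $G$, then $\operatorname{osc}_\Pi Z_n\le2\eta+p\theta=3\eta$. Therefore $\limsup_n\Pr^*\{\operatorname{osc}_\Pi Z_n>3\eta\}\le3\eta$, and (b) applies. □

We also record the classical consequences of (P).

**2.3. LEMMA.** *Assume* (P). *For $g$ in the linear span of $\mathcal F$, let $a_{nj}(g)=E(1-\cos Z_{nj}(g))$. Then $\max_ja_{nj}(g)\to0$, the sums $\sum_ja_{nj}(g)$ have a finite limit $\Psi(g)$, and $Ee^{iZ_n(g)}\to e^{-\Psi(g)}$. For $f\in\mathcal F$ we have $\Psi(uf)=o(u^2)$ as $u\to\infty$, and*
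$$\lim_{\delta\to0}\limsup_nE\,Z_n^\delta(f)^2=0.\tag{2.4}$$

PROOF. The first assertion follows from infinitesimality. By symmetry, $Ee^{iZ_n(g)}=\prod_j(1-a_{nj}(g))$. This has a nonzero limit, because infinitely divisible characteristic functions do not vanish. Taking logarithms gives the next two assertions.

Since there is no Gaussian component, $\Psi(uf)=\int(1-\cos ux)\,d\nu_f(x)$ for a Lévy measure $\nu_f$. This is $o(u^2)$ by dominated convergence. Finally, $v^2\le3(1-\cos v)$ for $|v|\le1$, so
$$E\,Z_n^\delta(f)^2\le\sum_jE\,Z_{nj}(f)^2I_{[|Z_{nj}(f)|\le\delta]}\le3\delta^2\sum_ja_{nj}(f/\delta).$$
The right side tends to $3\delta^2\Psi(f/\delta)$ as $n\to\infty$, which proves (2.4). □

## 3. A lower tail bound for sums of nonnegative random variables

Fix a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ tending to $\varphi(\infty):=\infty$, and positive numbers $h_l\downarrow0$. Write $H_l=h_1+\dots+h_l$. We assume that, for some $K>0$ and some integer $L\ge1$ with $\varphi(L)>0$,
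$$x/\varphi(x)\ \text{is nondecreasing on }[L,\infty)\text{ and tends to }\infty,\tag{3.1}$$
$$H_l\le\varphi(H_l/h_l)\quad\text{and}\quad\sum_{i\ge l}h_i^2\le Kh_lH_l,\qquad l\ge L.\tag{3.2}$$
These assumptions are contained in conditions (4.1), (4.3), (4.4)(i) and (4.4)(iii) of AGZ. Their other conditions on $\varphi$ and $h_l$ will not be needed. Fix $x_0\ge L$ with $x_0/\varphi(x_0)>1/h_L$.

**3.1. LEMMA.** *Let $\xi_1,\dots,\xi_n$ be independent random variables with values in $[0,h_1]$, such that $\sum_j\Pr\{\xi_j>h_l\}\le Ml$ for all $l\ge1$. Then, for every continuous nondecreasing $\chi$ on $[0,\infty)$ with $\chi(0)=0$,*
$$\sum_jE\chi(\xi_j)\le2M\sum_{l\ge1}\chi(h_l).\tag{3.3}$$
*Moreover, with $C=1+2M(1+2K)$,*
$$\Pr\Big\{\sum_j(E\xi_j-\xi_j)>C\varphi(x)\Big\}\le e^{-x},\qquad x\ge x_0.\tag{3.4}$$

PROOF. For $u>0$ let $l(u)=\#\{i:h_i>u\}$. We claim that $\sum_j\Pr\{\xi_j>u\}\le2Ml(u)$. Indeed, the sum vanishes if $l(u)=0$. Otherwise it is at most $M(l(u)+1)$, because $u\ge h_{l(u)+1}$. Integration against $d\chi(u)$ gives (3.3).

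Now let $\lambda=x/\varphi(x)$ and $\chi(u)=\lambda u\wedge(\lambda u)^2$. Let $l\ge L$ be the last index with $\lambda h_l>1$, and put $y=H_l/h_l\ge L$. By (3.2),
$$y/\varphi(y)\le1/h_l<x/\varphi(x).$$
Hence $y<x$ by (3.1), and $\lambda H_l\le\lambda\varphi(y)\le x$. Using (3.2) again, with $\lambda h_{l+1}\le1$ and $H_{l+1}\le2H_l$, we get
$$\sum_i\chi(h_i)\le\lambda H_l+K(\lambda h_{l+1})(\lambda H_{l+1})\le(1+2K)x.$$
Since $\ln a\le a-1$, and $e^{-v}-1+v\le v\wedge v^2$ for $v\ge0$,
$$\ln E\exp\Big\{\lambda\sum_j(E\xi_j-\xi_j)\Big\}\le\sum_jE(e^{-\lambda\xi_j}-1+\lambda\xi_j)\le\sum_jE\chi(\xi_j)\le(C-1)x.$$
As $\lambda C\varphi(x)=Cx$, Markov's inequality gives (3.4). □

## 4. The central limit theorem

For a pseudodistance $\rho$ on $\mathcal F$, let $B(f,r)$ be the ball with center $f$ and radius $r$. The balls may be taken all open or all closed. The following is Theorem 4.2 of AGZ, with the unused conditions on $\varphi$ and $h_l$ omitted.

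**4.1. THEOREM (ANDERSEN, GINÉ AND ZINN (1988)).** *Let $\varphi$ and $\{h_l\}$ be as in §3, and let $\mathcal F$ and $\{Z_{nj}\}$ be as in §1. Assume:*

(i) *Condition* (T) *holds.*

(ii) *For some pseudodistance $\rho$ on $\mathcal F$ and some Borel probability measure $\mu$ on $(\mathcal F,\rho)$:*

(iia) *the function*
$$J(\delta)=\sup_{f\in\mathcal F}\int_0^\delta\varphi\Big(\ln\frac1{\mu(B(f,r))}\Big)\,dr$$
*satisfies $J(\infty)<\infty$ and $\lim_{\delta\to0}J(\delta)=0$;*

(iib) *there are $\sigma>0$, $n_0$ and $L_1\ge1$ such that, whenever $f\in\mathcal F$, $r>0$, $n\ge n_0$ and $l\ge L_1$,*
$$\sum_jP_{nj}^*\Big\{\sup_{g\in B(f,r)}|f-g|/b_n>\sigma rh_l\Big\}\le l/3.$$

(iii) *Condition* (P) *holds.*

*Then $Z_n$ converges in law in $l^\infty(\mathcal F)$ to a Radon infinitely divisible measure with degenerate Gaussian component.*

We first replace $\mu$ by finite nets. The greedy selection below is a standard way of discretizing a majorizing measure; compare Andersen, Giné, Ossiander and Zinn (1988, §2) and Ledoux and Talagrand (1991, Chapter 11). Write $r_k=2^{-k}$.

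**4.2. LEMMA.** *Assume* (iia). *For $k\ge1$ there are finite sets $T_k\subset\mathcal F$, maps $\pi_k:\mathcal F\to T_k$ fixing the points of $T_k$, and numbers $x_k(s,t)\ge k$, for $(s,t)\in T_k\times T_{k+1}$, such that*
$$\rho(f,\pi_kf)\le2r_k,\qquad\sum_{s,t}e^{-x_k(s,t)}\le e^{-k},\tag{4.1}$$
$$\beta_m:=\sup_{f\in\mathcal F}\sum_{k\ge m}r_k\,\varphi\big(x_k(\pi_kf,\pi_{k+1}f)\big)\to0\quad\text{as }m\to\infty.\tag{4.2}$$

PROOF. Let $w_k(f)=\mu(B(f,r_k))$. Since $r_k\varphi(\ln1/w_k(f))\le J(\infty)$, we have $\inf_fw_k(f)>0$. Call a ball of radius $r_k$ available if it is disjoint from those already selected. Select available balls one at a time, each with at least half the supremum of the available masses. After finitely many steps no ball is available.

Let $T_k$ be the set of selected centers, and let $\pi_kf$ be the center of the first selected ball that meets $B(f,r_k)$. Then $\rho(f,\pi_kf)\le2r_k$ and $\sum_{t\in T_k}w_k(t)\le1$. Also $w_k(\pi_kf)\ge w_k(f)/2$, because $B(f,r_k)$ was still available when $\pi_kf$ was selected. Define
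$$x_k(s,t)=k+\ln\frac1{w_k(s)w_{k+1}(t)}.$$
Then (4.1) holds. For $k\ge2$,
$$x_k(\pi_kf,\pi_{k+1}f)\le k+\ln4+2\ln\frac1{w_{k+1}(f)}\le4\max\Big\{k,\ \ln\frac1{w_{k+1}(f)}\Big\}.$$
By (3.1), $\varphi(4y)\le4\varphi(y)$ for $y\ge L$, and $\varphi(k)=o(k)$. Comparing $r_k\varphi(\ln 1/w_{k+1}(f))$ with the integral over $[r_{k+2},r_{k+1}]$, we obtain, for $m\ge L\vee2$,
$$\beta_m\le4\sum_{k\ge m}r_k\varphi(k)+16J(r_{m+1})\to0.\qquad\square$$

PROOF OF THEOREM 4.1. By Proposition 2.2, convergence to a Radon limit will follow from (2.3). Replacing $b_n$ by $8\sigma b_n$, we may assume $\sigma=1/8$. Since $h_l$ is nonincreasing, (iib) gives, with $M=\lceil L_1\rceil$ and $n\ge n_0$,
$$\sum_jP_{nj}^*\Big\{\sup_{g\in B(f,8r_k)}|f-g|/b_n>r_kh_l\Big\}\le Ml\qquad\text{for all }l\ge1.\tag{4.3}$$
Put $c_k=r_kh_1$. Fix an integer $m\ge x_0$, a number $0<\delta\le c_m/2$, and $n\ge n_0$. Let $Y_j$ be the $j$th summand of $Z_n^\delta$, so that $EY_j(f)=0$ and $|Y_j(f)|\le\delta$.

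*The upper brackets.* For $k\ge m$ and $t\in T_k$ define
$$U_{jk}(t)=\Big(\sup_{g\in B(t,6r_k)}Y_j(g)\Big)^*.$$
The cover is taken on $S\times\{-1,1\}$, for the law of $(X_{nj},\varepsilon_{nj})$, with values in $[-\delta,\delta]$. Variables with different indices $j$ are therefore independent. By (4.1), $\rho(\pi_kf,\pi_{k+1}f)\le3r_k$, and so
$$f\in B(\pi_{k+1}f,6r_{k+1})\subset B(\pi_kf,6r_k)\subset B(f,8r_k).\tag{4.4}$$
Hence $U_{jk}(\pi_kf)\ge U_{j,k+1}(\pi_{k+1}f)$ a.s. For each $j$ these are only countably many inequalities. We make them hold everywhere by setting all the $U_{jk}(t)$ equal to $\delta$ on the null set where one of them fails.

The gaps $W_{jk}(f)=U_{jk}(\pi_kf)-Y_j(f)$ now satisfy
$$c_m\ge2\delta\ge W_{jm}(f)\ge W_{j,m+1}(f)\ge\dots\ge0.\tag{4.5}$$
By (a), (4.3) and the last inclusion in (4.4),
$$\sum_j\Pr\{W_{jk}(f)>r_kh_l\}\le Ml,\qquad l\ge1.\tag{4.6}$$

*The chain.* Call $(s,t)$ a $k$-link if $(s,t)=(\pi_kf,\pi_{k+1}f)$ for some $f$. For such a pair put
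$$D_{jk}(s,t)=\big(U_{jk}(s)-U_{j,k+1}(t)\big)\wedge c_k\ \ge0.$$
Fix $f$ and $j$, and abbreviate $W_k=W_{jk}(f)$ and $D_k=D_{jk}(\pi_kf,\pi_{k+1}f)=(W_k-W_{k+1})\wedge c_k$. Then
$$\sum_{k\ge m}D_k\ \le\ W_m\ \le\ \sum_{k\ge m}D_k+\sum_{k>m}c_kI_{[W_k>c_k]}.\tag{4.7}$$
The first inequality is clear from (4.5). For the second, note that
$$W_k\wedge c_k-W_{k+1}\wedge c_{k+1}\le
\begin{cases}D_k&\text{if }W_{k+1}\le c_{k+1},\\ c_k-c_{k+1}=c_{k+1}&\text{if }W_{k+1}>c_{k+1},\end{cases}$$
and that the left sides, for $k\ge m$, add up to $W_m\wedge c_m=W_m$.

For $t\in T_m$ let $V(t)=\sum_j(U_{jm}(t)-EU_{jm}(t))$. Since $EY_j(f)=0$,
$$Z_n^\delta(f)=V(\pi_mf)+\sum_j\big(EW_{jm}(f)-W_{jm}(f)\big).$$
Bound $W_{jm}(f)$ from below by the left side of (4.7). Bound its expectation from above by that of the right side, using (4.6) with $l=1$ and $\sum_{k>m}c_k=c_m$. This gives, for every $f$ and at every sample point,
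$$Z_n^\delta(f)\le V(\pi_mf)+\sum_{k\ge m}\sum_j(ED_{jk}-D_{jk})(\pi_kf,\pi_{k+1}f)+Mc_m.\tag{4.8}$$

*The links.* If $(s,t)=(\pi_kf,\pi_{k+1}f)$, then $0\le D_{jk}(s,t)\le W_{jk}(f)\wedge c_k$. By (4.6), Lemma 3.1 applies to $\xi_j=D_{jk}(s,t)/r_k$. As $x_k(s,t)\ge m\ge x_0$, it gives
$$\Pr\Big\{\sum_j(ED_{jk}-D_{jk})(s,t)>Cr_k\varphi(x_k(s,t))\Big\}\le e^{-x_k(s,t)}.$$
By (4.1), the sum of these probabilities over all $k\ge m$ and all $k$-links is at most $2e^{-m}$. So, outside an event of probability at most $2e^{-m}$, (4.8) yields
$$\sup_{f\in\mathcal F}Z_n^\delta(f)\le\max_{t\in T_m}V(t)+C\beta_m+Mc_m.\tag{4.9}$$

*The first level.* For $t\in T_m$ we have $U_{jm}(t)=Y_j(t)+W_{jm}(t)$. By (4.5) and (4.6), we may apply (3.3) to $\xi_j=W_{jm}(t)/r_m$ and $\chi(u)=(r_mu\wedge2\delta)^2$. Hence
$$EV(t)^2\le\sum_jEU_{jm}(t)^2\le2E\,Z_n^\delta(t)^2+4M\sum_l(r_mh_l\wedge2\delta)^2.$$
Let $n\to\infty$ and then $\delta\to0$, with $m$ fixed. The first term on the right tends to zero by (2.4). The second does so by dominated convergence, since $\sum_lh_l^2<\infty$ by (3.2). The finite set $T_m$ depends on neither $n$ nor $\delta$. Therefore Chebyshev's inequality and (4.9) show that
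$$\limsup_{\delta\to0}\limsup_n{\Pr}^*\Big\{\sup_{f\in\mathcal F}Z_n^\delta(f)>\eta\Big\}\le2e^{-m}$$
whenever $C\beta_m+Mc_m<\eta$. By (4.2) this holds for all large $m$, so the left side is zero. The same argument applies with $-\varepsilon_{nj}$ in place of $\varepsilon_{nj}$. This proves (2.3), and hence the convergence of $Z_n$ to a Radon measure $\gamma$.

*The limit.* Given an integer $N\ge1$, adjoin to $S$ a point $\partial$ at which every $f$ vanishes, and replace $P_{nj}$ by $N^{-1}P_{nj}+(1-N^{-1})\delta_\partial$. This preserves (i), (ii) and infinitesimality. By Lemma 2.3, the characteristic functions of the new row sums satisfy
$$\prod_j\big(1-a_{nj}(g)/N\big)\to e^{-\Psi(g)/N}.$$
So (iii) holds as well, the limits being the $N$th convolution roots of the original ones. By what has been proved, the new row sums converge to a Radon measure $\gamma_N$. The Radon measures $\gamma_N^{*N}$ and $\gamma$ have the same f.d.d., so they coincide by (b). Thus $\gamma$ is infinitely divisible.

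Finally, suppose that a centered Radon Gaussian measure is a convolution factor of $\gamma$, and let $v_f$ be the variance of its coordinate $f$. Then $u^2v_f/2\le\Psi(uf)=o(u^2)$, so $v_f=0$ for every $f$. By (b), that factor is the point mass at $0$. □

**4.3. REMARK.** The caps $c_k=2^{-k}h_1$ depend on neither $f$, $n$ nor $\mu$, and each link is capped without reference to the others. They are present because (iib) bounds only the expected number of local oscillations above a certain size, and says nothing about how large these are. Their whole cost is the deterministic term $Mc_m$ in (4.8).
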